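# Uniqueness of KKT Multipliers in Multiobjective Programming beyond the Polyhedral Case

Claude

*Autonomous unpublished manuscript*

**Abstract.**

For multiobjective programs with finitely many inequalities and equalities, Bigi and Castellani characterized the uniqueness of the KKT multipliers through a rank condition and a Mangasarian–Fromovitz direction. Replacing the direction by a finite chain of directions, we extend their theorem to any closed convex pointed ordering cone with nonempty interior and any constraint $g(x)\in Q$ with $Q$ closed and convex. Our main result is that the length of the chain is generically controlled by the number $\ell$ of objectives alone. If the cone and $Q$ are semialgebraic and the functions are $C^2$, then for almost every linear perturbation of the objectives $\lfloor(\ell-1)/2\rfloor$ directions suffice at all nondegenerate KKT points. For products of polyhedral, second order and semidefinite cones, $\lfloor(\sqrt{8\ell+1}-3)/2\rfloor$ suffice. Each number is optimal for its class, while no bound in terms of $\ell$ holds for arbitrary convex $Q$. For the second class we also find the best generic exponent in the error bound for unique multipliers at nondegenerate points.

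**Keywords:** Multiobjective programming; Mangasarian–Fromovitz type conditions; facial reduction; generic properties; error bounds.

## 1 Introduction

The subject of this paper is the multiobjective program

$$\min_{\operatorname{int}P} f(x)\quad\text{subject to}\quad g(x)\in Q. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R^\ell$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable, $P\subseteq\mathbb R^\ell$ is a closed convex pointed cone with nonempty interior, and $Q\subseteq\mathbb R^m$ is closed and convex. A feasible $\bar x$ is a *local vector minimum point* if $f(\bar x)-f(x)\notin\operatorname{int}P$ for all feasible $x$ near $\bar x$.

We write $C^*:=\{z:\langle z,y\rangle\ge0\ \text{for all } y\in C\}$ for the dual of a cone $C$, $N_Q(b)$ for the normal cone to $Q$ at $b$, and $|\cdot|$ for the Euclidean norm. Given a feasible $\bar x$, let $A$ be the Jacobian matrix of $(f,g)$ at $\bar x$ and put

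$$C(\bar x):=P^*\times N_Q(g(\bar x)),\qquad L(\bar x):=\ker A^T=\{(\theta,\lambda):\nabla f(\bar x)^T\theta+\nabla g(\bar x)^T\lambda=0\}.$$

For a fixed norm $\|\cdot\|$ on $\mathbb R^\ell$, the KKT multipliers are the elements of

$$M_+(\bar x):=\{(\theta,\lambda)\in C(\bar x)\cap L(\bar x):\|\theta\|=1\},$$

and $\bar x$ is a *KKT point* if this set is nonempty.

We speak of the *classical case* when $P=\mathbb R^\ell_+$ and $Q$ is a product of copies of $\mathbb R_-$ and $\{0\}$. In that case uniqueness was characterized by Kyparisis [11] for $\ell=1$ and by Bigi and Castellani [2] for any $\ell$. Given $(\bar\theta,\bar\lambda)\in M_+(\bar x)$, call an objective or an active inequality constraint *strongly active* if its multiplier is positive, and *weakly active* otherwise. Equality constraints count as strongly active.

**Definition 1.1** In the classical case, the *strict Mangasarian–Fromovitz regularity condition* $(SMFRC)_s$ requires that, once $f_s$ has been discarded,

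- the gradients at $\bar x$ of the strongly active functions are linearly independent;
- some $w\in\mathbb R^n$ is orthogonal to them and has a negative product with the gradient of each weakly active function.

**Theorem 1.1** ([2, Theorem 2.1]) *In the classical case, $(\bar\theta,\bar\lambda)$ is the only element of $M_+(\bar x)$ exactly when $(SMFRC)_s$ holds for every $s$ with $\bar\theta_s>0$.*

For scalar programs with nonpolyhedral constraints, the usual counterpart of this condition is the strict Robinson constraint qualification [3, 16]. It is sufficient for uniqueness but not necessary: Mordukhovich and Sarabi [14, Theorem 4.1] proved that its dual form is equivalent to uniqueness together with a Lipschitzian error bound. Uniqueness alone can be expressed in the space of the multipliers by means of a radial cone (Shapiro [16]; see also [8]). However, it need not be detected by a single direction $w$.

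**Example 1.1** Take $n=m=\ell=3$, $P=\mathbb R^3_+$, $g(x)=x$ and

$$f(x)=(x_3,\ x_1,\ x_1+x_2^2),\qquad Q=\{x:x_1^2\le2x_2x_3,\ x_2\ge0,\ x_3\ge0\}.$$

Since $f_1\ge0$ on $Q$, the point $\bar x=0$ is a vector minimum point. We have $N_Q(0)=-Q$, and $L(\bar x)$ is given by $\lambda=-(\theta_2+\theta_3,0,\theta_1)$. Hence every multiplier has $\theta_2=\theta_3=0$, and $M_+(\bar x)$ is a singleton. Nevertheless, every $w\in Q$ with $\nabla f_1(\bar x)w\le0$ has $w_3=w_1=0$, so it decreases neither of the weakly active objectives $f_2,f_3$. A Lipschitzian error bound fails too: the vector $y=((1,\delta,0),-(\delta,\delta^2/2,1))\in C(\bar x)$ has distance of order $\delta$ from the ray of the multipliers, while $|A^Ty|=\delta^2/2$.

In Section 2 we restore the equivalence for problem (1) with a chain of directions. The tool is the facial reduction of Borwein and Wolkowicz [4]. Its combination with a rank condition to certify uniqueness is due, for semidefinite systems, to Connelly and Gortler [5] (see also Tanigawa [18]).

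The usual bounds on the length of a facial reduction grow with the size of the constraints. Our main contribution, in Sections 3 and 4, is an optimal bound that depends only on $\ell$. It holds for semialgebraic $P$ and $Q$, $C^2$ functions and almost all linear perturbations of $f$, simultaneously at all nondegenerate KKT points. For $\ell=1$ it amounts to the known genericity of strict complementarity (see [7] and the references therein). Related dimension counts appear in [9], for the corank of unconstrained strongly convex multiobjective problems, and in [10], for nonclosed projections of the semidefinite cone. Section 5 gives an application to error bounds.

## 2 Uniqueness of KKT multipliers

In the following condition each direction is tested only against those vectors of $C(\bar x)$ that the previous ones have not ruled out. No multiplier has to be chosen in advance.

**Definition 2.1** Let $d\ge0$. Condition $(SMFRC)^d$ holds at a KKT point $\bar x$ if there are $w^1,\dots,w^d\in\mathbb R^n$ such that, with

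$$F_0:=C(\bar x),\qquad F_i:=\{y\in F_{i-1}:\langle y,Aw^i\rangle=0\},$$

- $\langle y,Aw^i\rangle\le0$ for all $y\in F_{i-1}$ and $i=1,\dots,d$;
- the restriction of $A^T$ to $\operatorname{span}F_d$ has rank $\dim F_d-1$.

Since zero directions are allowed, $(SMFRC)^d$ implies $(SMFRC)^{d+1}$.

To find the shortest chain, we associate with any closed convex cone $C$ and any subspace $L$ of a Euclidean space the *reduced cones*

$$C_0:=C,\qquad C_{i+1}:=\{y\in C_i:\langle z,y\rangle=0\ \text{ for all } z\in C_i^*\cap L^\perp\}$$

and the nonincreasing integers

$$k_i:=\dim(L\cap\operatorname{span}C_i).$$

The first index $\sigma$ with $C_{\sigma+1}=C_\sigma$ is known as the singularity degree. We call $\mathbf k:=(k_0,\dots,k_\sigma)$ the *symbol* of $(C,L)$ and set $|\mathbf k|:=k_0+\dots+k_\sigma$. Symbols are invariant under linear isomorphisms. The symbol of a KKT point $\bar x$ is that of $(C(\bar x),L(\bar x))$.

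A cone $C$ is *nice* if $F^*=C^*+F^\perp$ for each of its faces $F$. We call a cone *standard* if it is linearly isomorphic to a finite product of polyhedral, second order and positive semidefinite cones. Standard cones are semialgebraic and nice (see [15]), and their duals and faces are standard. In particular, $C(\bar x)$ is standard whenever $P$ and $Q$ are.

The next lemma collects the properties of facial reduction that we need.

**Lemma 2.1** *Let $C$ be a closed convex cone and $L$ a subspace.*

*(i) For each $i\ge1$ there is $z^i\in C_{i-1}^*\cap L^\perp$ with $C_i=C_{i-1}\cap(z^i)^\perp$; hence the $C_i$ are faces of $C$ and $\sigma$ is finite. The reduced cones do not change if $L$ is replaced by $L\cap\operatorname{span}C$.*

*(ii) $L\cap C_i=L\cap C$ for all $i$, $L\cap\operatorname{ri}C_\sigma\ne\emptyset$, and $k_\sigma=\dim(L\cap C)$.*

*(iii) If $C$ is nice, then $k_{i-1}>k_i$ for $1\le i<\sigma$.*

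*(iv) If $C$ is polyhedral, then $\sigma\le1$.*

**Proof.** (i) Let $z^i$ be the sum of a maximal linearly independent subset of $C_{i-1}^*\cap L^\perp$. It has the required property, and so the dimension drops whenever $C_i\neq C_{i-1}$. The last statement follows from $(L\cap\operatorname{span}C)^\perp=L^\perp+C^\perp$.

(ii) The first equality holds because $z^i\in L^\perp$. If $L$ did not meet $\operatorname{ri}C_\sigma$, proper separation would give $z\in C_\sigma^*\cap L^\perp$ not identically zero on $C_\sigma$, contradicting $C_{\sigma+1}=C_\sigma$. Consequently $L\cap C_\sigma$ spans $L\cap\operatorname{span}C_\sigma$.

(iii) Suppose $k_{i-1}=k_i$, so that $L\cap\operatorname{span}C_{i-1}\subseteq\operatorname{span}C_i$, and let $z\in C_i^*\cap L^\perp$. Since $C$ is nice, $z$ agrees on $\operatorname{span}C_i$ with some $z'\in C^*$. Then $z'$ is orthogonal to $L\cap\operatorname{span}C_{i-1}$, so it agrees on $\operatorname{span}C_{i-1}$ with some $z''\in L^\perp$. As $z''\in C_{i-1}^*\cap L^\perp$, it vanishes on $C_i$, and so does $z$. Hence $C_{i+1}=C_i$, that is $i\ge\sigma$.

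(iv) Let $\pi$ be the orthogonal projection onto $L^\perp$. The cone $\pi C$ is polyhedral, hence closed, and its dual in $L^\perp$ is $C^*\cap L^\perp$. If $y\in C_1$, then $\pi y$ is orthogonal to this dual, and therefore $-\pi y\in\pi C$. Thus $y+y'\in L\cap C\subseteq C_\sigma$ for some $y'\in C$. Since $C_\sigma$ is a face, $y\in C_\sigma$. □

Theorem 1.1 can now be extended to problem (1).

**Theorem 2.1** *Let $\bar x$ be a KKT point of (1) with symbol $(k_0,\dots,k_\sigma)$. Then*

*$M_+(\bar x)$ is a singleton if and only if $(SMFRC)^d$ holds at $\bar x$ for some $d$.*

*In this case the least such $d$, denoted by $d(\bar x)$, is the first index $i$ with $k_i=1$, and $d(\bar x)\le n$.*

**Proof.** Write $C=C(\bar x)$, $L=L(\bar x)$, and fix $\bar y\in M_+(\bar x)$. Since $P^*$ is pointed, $\bar y+y$ has a nonzero $\theta$–component for every $y\in C\cap L$. If $M_+(\bar x)=\{\bar y\}$, then $\bar y+y$ is a multiple of $\bar y$, and so $\dim(C\cap L)=1$. Conversely, if this dimension is one, then $M_+(\bar x)=\{\bar y\}$ because $-\bar y\notin C$. By Lemma 2.1(ii), uniqueness is therefore equivalent to $k_\sigma=1$; moreover, $k_i\ge1$ for all $i$ in any case.

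Since $L^\perp$ is the range of $A$, the vectors of Lemma 2.1(i) can be written as $z^i=-Aw^i$. These directions give $F_i=C_i$, so $k_d=1$ implies $(SMFRC)^d$.

Vice versa, let $w^1,\dots,w^d$ satisfy Definition 2.1. If $C_{i-1}\subseteq F_{i-1}$, then $-Aw^i\in C_{i-1}^*\cap L^\perp$ and hence $C_i\subseteq F_i$. By induction $C_d\subseteq F_d$. The rank condition means that $\dim(L\cap\operatorname{span}F_d)=1$, and so $k_d=1$.

Finally, for $i\le\sigma$ the vector $z^i$ is not orthogonal to $C_{i-1}$, while $z^1,\dots,z^{i-1}$ are. Thus $z^1,\dots,z^\sigma$ are linearly independent, and $d(\bar x)\le\sigma\le\operatorname{rank}A\le n$. □

In Example 1.1 the symbol is $(3,2,1)$, and uniqueness is certified by $w^1=(0,1,0)$ and $w^2=(-1,0,0)$.

**Remark 2.1** Theorem 2.1 contains Theorem 1.1. In the classical case, if $\bar y=(\bar\theta,\bar\lambda)$ is the unique multiplier, Lemma 2.1(ii),(iv) shows that $C_1$ is the face having $\bar y$ in its relative interior. A direction with $F_1=C_1$ is then a direction as in Definition 1.1. The equality $k_1=1$ says that $\bar y$ gives, up to multiples, the only linear relation among the strongly active gradients, so these become independent when any $f_s$ with $\bar\theta_s>0$ is discarded. Conversely, if $(SMFRC)_s$ holds for just one such $s$, then $A^T\bar y=0$ yields $\nabla f_s(\bar x)w=0$, and $(SMFRC)^1$ follows.

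## 3 A generic bound on the number of directions

For $U\in\mathbb R^{\ell\times n}$, let $(1_U)$ denote problem (1) with $f(x)+Ux$ in place of $f(x)$. The constraints are not perturbed.

**Definition 3.1** A feasible point $x$ is *nondegenerate* if $\nabla g(x)^T$ is injective on $\operatorname{span}N_Q(g(x))$.

This is the usual conic form of the linear independence constraint qualification. It makes $\lambda$ unique for each $\theta$, but it does not make $\theta$ unique.

We use the following facts about semialgebraic sets [6]. Sets defined from them by first order formulas are semialgebraic. Semialgebraic maps do not increase dimension. If all the fibres of such a map have dimension at most $e$, then the dimension of its domain exceeds that of its image by at most $e$. Every semialgebraic set is a finite union of cylindrical $C^1$ cells.

Subspaces are identified with their orthogonal projectors, so that the $k$–dimensional subspaces of $\mathbb R^q$ form a semialgebraic set of dimension $k(q-k)$. The key estimate is that the $i$–th reduction step costs at least $k_i$ of these dimensions.

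**Lemma 3.1** *Let $C$ be a closed convex semialgebraic cone of dimension $q$, and let $\mathbf k=(k_0,\dots,k_\sigma)$ have positive entries. The set $\mathcal G(C,\mathbf k)$ of the subspaces $L\subseteq\operatorname{span}C$ such that $(C,L)$ has symbol $\mathbf k$ is empty or satisfies*

$$\dim\mathcal G(C,\mathbf k)\le k_0(q-k_0)-(k_1+\dots+k_\sigma).$$

**Proof.** We identify $\operatorname{span}C$ with $\mathbb R^q$ and use induction on $\sigma$, for all cones at once. Having a given symbol is a first order property, so all the sets below are semialgebraic. The case $\sigma=0$ is clear. Let $\sigma\ge1$ and $\mathbf k':=(k_1,\dots,k_\sigma)$.

Let $Z_j$ be the set of the unit vectors $z\in C^*$ with $\dim(C\cap z^\perp)=j$. We first recall a classical estimate (compare [1]):

$$\dim Z_j\le q-j-1. \tag{2}$$

Indeed, let $S\subseteq Z_j$ be a $C^1$ manifold and $z\in S$. For $y\in C\cap z^\perp$, the function $\langle\cdot,y\rangle$ attains its minimum over $S$ at $z$. The tangent space to $S$ at $z$ is thus orthogonal to $C\cap z^\perp$. It is also orthogonal to $z$, and (2) follows.

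Let $T_j$ be the set of the triples $(z,L',L)$ such that

$$z\in Z_j,\qquad L'\in\mathcal G(C\cap z^\perp,\mathbf k'),\qquad L'\subseteq L\subseteq z^\perp,\qquad\dim L=k_0 .$$

By Lemma 2.1(i), every $L\in\mathcal G(C,\mathbf k)$ occurs in such a triple, with $z=z^1/|z^1|$, $j=\dim C_1$ and $L'=L\cap\operatorname{span}C_1$. In this triple $L+\operatorname{span}C_1$ has dimension $k_0+j-k_1$ and lies in $z^\perp$. It is therefore enough to bound $\dim T_j$ for those $j$ that satisfy

$$\nu:=q-1-(k_0+j-k_1)\ge0 .$$

For fixed $z$ and $L'$, the admissible $L$ form a set of dimension $(k_0-k_1)(q-1-k_0)$. By (2) and the induction hypothesis,

$$\dim T_j\le(q-j-1)+k_1(j-k_1)-\sum_{i\ge2}k_i+(k_0-k_1)(q-1-k_0).$$

Substituting $q-j-1=\nu+k_0-k_1$ and $j-k_1=q-1-k_0-\nu$, we get

$$\dim T_j\le k_0(q-k_0)-\sum_{i\ge1}k_i-(k_1-1)\nu .$$

Since $k_1\ge1$ and $\nu\ge0$, the proof is complete. □

Let $X_{\mathbf k}(U)$ be the set of the nondegenerate KKT points of $(1_U)$ with symbol $\mathbf k$.

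**Theorem 3.1** *Let $P$ and $Q$ be semialgebraic, and let $f$ and $g$ be of class $C^2$. For Lebesgue almost every $U$ and every $\mathbf k$, the set $X_{\mathbf k}(U)$ is empty if $|\mathbf k|>\ell$, and has Hausdorff dimension at most $\ell-|\mathbf k|$ otherwise.*

**Proof.** There are countably many symbols, so we may fix $\mathbf k$, with positive entries. We may also fix $r\le n$ and consider only the set $X^r$ of the nondegenerate points $x$ with $\dim N_Q(g(x))=r$.

*Step 1: $X^r$ is covered by countably many $C^1$ manifolds of dimension $n-r$.* The set $\{b\in Q:\dim N_Q(b)=r\}$ is a finite union of $C^1$ manifolds $S$. Let $x\in X^r$ and $b=g(x)\in S$, and describe $S$ near $b$ as the zero set of a $C^1$ submersion $\psi$. Each $\lambda\in N_Q(b)$ is maximized over $S$ at $b$, so it belongs to the range of $\nabla\psi(b)^T$. By nondegeneracy, $\psi\circ g$ has rank at least $r$ at $x$. Near $x$, the set $g^{-1}(S)$ is thus contained in a $C^1$ manifold of dimension $n-r$. Countably many such neighbourhoods cover $X^r\cap g^{-1}(S)$.

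*Step 2: the Jacobians of the objectives that give the symbol $\mathbf k$.* Let $\Sigma$ be the semialgebraic set of the triples $(b,D,B)\in Q\times\mathbb R^{m\times n}\times\mathbb R^{\ell\times n}$ such that $\dim N_Q(b)=r$, $D^T$ is injective on $\operatorname{span}N_Q(b)$, and the pair

$$C:=P^*\times N_Q(b),\qquad L_B:=\{(\theta,\lambda)\in\operatorname{span}C:B^T\theta+D^T\lambda=0\}$$

has symbol $\mathbf k$. Fix $(b,D)$ with a nonempty fibre $\Sigma_{b,D}$. As $P$ is pointed, $C$ has dimension $q=\ell+r$. Since $L_B$ has dimension $k_0$ and is defined by $n$ equations, $n-q+k_0\ge0$.

The map $B\mapsto L_B$ sends $\Sigma_{b,D}$ into $\mathcal G(C,\mathbf k)$. By the assumption on $D$, the projection $(\theta,\lambda)\mapsto\theta$ is injective on $L_B$. Hence $L_B$ determines $B^T$ on a subspace of dimension $k_0$, and the fibres of the map have dimension at most $n(\ell-k_0)$. Lemma 3.1 and $k_0\ge1$ give

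$$\begin{aligned}\dim\Sigma_{b,D}&\le n\ell-k_0(n-q+k_0)-\sum_{i\ge1}k_i\\&\le n\ell-(n-q+k_0)-\sum_{i\ge1}k_i\;=\;n\ell-(n-r)+\ell-|\mathbf k|.\end{aligned}\tag{3}$$

*Step 3: conclusion.* Decompose $\Sigma$ into cylindrical $C^1$ cells, with the entries of $B$ as the last coordinates. Each cell has the form

$$\{(\gamma,\phi(\gamma,\tau)):\gamma\in\Gamma,\ \tau\in(0,1)^e\},$$

where $\Gamma$ is a $C^1$ cell in the space of the pairs $(b,D)$, $\phi$ is of class $C^1$, and $e$ does not exceed the right-hand side of (3). Put

$$W:=\{(x,U):x\in X^r\cap X_{\mathbf k}(U)\}.$$

If $(x,U)\in W$, then $(g(x),\nabla g(x),\nabla f(x)+U)\in\Sigma$ by Lemma 2.1(i). So $W$ is covered by the images of the finitely many locally Lipschitz maps

$$(x,\tau)\mapsto\big(x,\ \phi(g(x),\nabla g(x),\tau)-\nabla f(x)\big),$$

defined for $x\in X^r$ with $(g(x),\nabla g(x))\in\Gamma$ and $\tau\in(0,1)^e$. By Step 1 and (3), the Hausdorff dimension of $W$ is at most $n\ell+\ell-|\mathbf k|$.

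If $|\mathbf k|>\ell$, the projection of $W$ on $\mathbb R^{\ell\times n}$ has dimension less than $n\ell$, so it is a null set. Otherwise, for any $s>\ell-|\mathbf k|$, Eilenberg's inequality [13, Theorem 7.7] gives

$$\int^*\mathcal H^s\big(X^r\cap X_{\mathbf k}(U)\big)\,dU\le\mathrm{const}\cdot\mathcal H^{n\ell+s}(W)=0,$$

where $\mathcal H^s$ is the Hausdorff measure. It remains to let $s$ decrease to $\ell-|\mathbf k|$ along a sequence. □

We can now state our main characterization, in which the number of directions depends neither on $n$ nor on $m$. Let

$$d_\ell:=\Big\lfloor\frac{\sqrt{8\ell+1}-3}{2}\Big\rfloor$$

be the largest integer $d$ with $(d+1)(d+2)/2\le\ell$.

**Theorem 3.2** *Let $P$ and $Q$ be semialgebraic, and let $f$ and $g$ be of class $C^2$. For almost every $U$ and every nondegenerate KKT point $\bar x$ of $(1_U)$,*

*$M_+(\bar x)$ is a singleton if and only if $(SMFRC)^d$ holds at $\bar x$ with $d=\lfloor(\ell-1)/2\rfloor$.*

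*If $C(\bar x)$ is nice, in particular if $P$ and $Q$ are standard cones, the same is true with $d=d_\ell$.*

**Proof.** Sufficiency is part of Theorem 2.1. Suppose that the multiplier is unique and let $d=d(\bar x)$. Then $k_d=1$ and $k_i\ge2$ for $i<d$, so Theorem 3.1 gives $2d+1\le|\mathbf k|\le\ell$. If $C(\bar x)$ is nice, Lemma 2.1(iii) yields $k_0>\dots>k_d=1$, and hence $(d+1)(d+2)/2\le|\mathbf k|\le\ell$. □

In this generic sense, a single direction still characterizes uniqueness for up to four objectives, and for up to five if the cones are standard.

**Remark 3.1** Nondegeneracy is automatic for the constraint $x\in Q$. If $g$ is of class $C^\infty$ and $Q$ is semialgebraic, it holds at all feasible points of $g(x)+c\in Q$ for almost every $c\in\mathbb R^m$. In fact, $Q$ is a finite union of $C^\infty$ manifolds $S$, and by Sard's theorem $g+c$ is transversal to all of them for almost every $c$. At a point with $b=g(x)+c\in S$, the matrix $\nabla g(x)^T$ is then injective on the normal space to $S$, which contains $N_Q(b)$.

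## 4 Optimality of the bound

We now show that $|\mathbf k|\le\ell$ is the only restriction: for a suitable $Q$, each symbol allowed by Theorem 3.1 occurs at local vector minimum points and survives all small perturbations. The first lemma removes factors that play no role in the reduction.

**Lemma 4.1** *Let $C=C'\times C''$ be a product of closed convex cones, and let the subspace $L$ contain a point of $C'\times\operatorname{ri}C''$. Put*

$$L':=\{y':(y',y'')\in L\ \text{ for some } y''\in\operatorname{span}C''\}.$$

*Then $C_i=C_i'\times C''$ for all $i$, where the $C_i'$ are the reduced cones of $(C',L')$.*

**Proof.** By Lemma 2.1(i) we may assume that $y''\in\operatorname{span}C''$ for all $(y',y'')\in L$. Suppose that $C_i=C_i'\times C''$; this cone contains the given point. Any $(z',z'')\in C_i^*\cap L^\perp$ vanishes at that point, so $z''$ is orthogonal to $C''$ and $z'\in(C_i')^*\cap(L')^\perp$. Conversely, $(z',0)\in C_i^*\cap L^\perp$ for every such $z'$. Hence $C_{i+1}=C_{i+1}'\times C''$. □

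Given a closed convex cone $N\subseteq\mathbb R^m$ and a matrix $\Lambda$ with $m$ rows, let $N_0,\dots,N_\sigma$ be the distinct reduced cones of $(N,\operatorname{range}\Lambda)$. By the symbol of $(N,\Lambda)$ we mean the sequence of the numbers $\dim\Lambda^{-1}(\operatorname{span}N_i)$, $i=0,\dots,\sigma$.

**Lemma 4.2** *Let $\mathbf k=(k_0,\dots,k_\sigma)$ be a nonincreasing sequence of positive integers. There exist a closed convex semialgebraic cone $N$ with nonempty interior in some $\mathbb R^m$, a matrix $\Lambda_0\in\mathbb R^{m\times k_0}$, and smooth maps $\Psi$ and $\xi$ from a neighbourhood of $\Lambda_0$ to $\mathbb R^{|\mathbf k|-k_0}$ and $\mathbb R^{k_0}\setminus\{0\}$ respectively, such that*

*(a) $\Psi(\Lambda_0)=0$ and $\nabla\Psi(\Lambda_0)$ is onto;*

*(b) if $\Psi(\Lambda)=0$, then $\Lambda\xi(\Lambda)\in N$ and $(N,\Lambda)$ has symbol $\mathbf k$.*

*If $k_{i-1}>k_i$ for $1\le i<\sigma$, then $N$ is standard.*

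**Proof.** If $\sigma=0$, take $N=\mathbb R$, $\Lambda_0=0$, the zero map $\Psi$ into $\mathbb R^0$ and any constant $\xi\neq0$. Let $\sigma\ge1$, and let $N'\subseteq\mathbb R^{m'}$, $\Lambda_0'$, $\Psi'$, $\xi'$ correspond to $(k_1,\dots,k_\sigma)$. Put $r:=k_0-k_1$ and use the coordinates

$$(\eta,\zeta)\in\mathbb R^{k_1}\times\mathbb R^r=\mathbb R^{k_0},\qquad(y,u,a,b)\in\mathbb R^{m'}\times\mathbb R^r\times\mathbb R\times\mathbb R=\mathbb R^m.$$

The corresponding blocks of rows of $\Lambda$ are denoted by $\Lambda^y,\Lambda^u,\Lambda^a,\Lambda^b$. When $r=0$, all the terms involving vectors of $\mathbb R^r$ are omitted.

*The cone.* Define

$$N:=\begin{cases}N'\times\{(u,a,b):|u|^2\le ab,\ a,b\ge0\}&\text{if } r\ge1,\\ \{(y,a,b):\operatorname{dist}(y,N')^2\le ab,\ a,b\ge0\}&\text{if } r=0.\end{cases}$$

This is a closed semialgebraic cone with nonempty interior, and it is convex because $\sqrt{ab}$ is concave. Under the last assumption of the lemma, $r=0$ can occur only for $\sigma=1$, when $N=\mathbb R\times\mathbb R^2_+$; so in that case $N$ is standard by induction.

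For $p\in\mathbb R^r$ consider the linear function $z_p:=a-2\langle p,u\rangle+|p|^2b$. The identity

$$b\,z_p=(ab-|u|^2)+|u-bp|^2 \tag{4}$$

shows that $z_p\ge0$ on $N$ and that its zero set in $N$ is $N'\times R_p$, where $R_p:=\mathbb R_+(p,|p|^2,1)$. (If $b=0$, then $u=0$ and $z_p=a$.)

*The maps.* Choose $y^\circ\in\operatorname{int}N'$ and set

$$\Lambda_0(\eta,\zeta):=\big(\Lambda_0'\eta+\zeta_1y^\circ,\ \zeta,\ 0,\ \langle\xi'(\Lambda_0'),\eta\rangle\big).$$

The condition that $z_p(\Lambda(0,\zeta))=0$ for all $\zeta$ consists of $r$ equations in $p$, which read $-2p=0$ when $\Lambda=\Lambda_0$. By the implicit function theorem they have a locally unique smooth solution $p=p(\Lambda)$ with $p(\Lambda_0)=0$.

For this $p$ and for $\Lambda$ near $\Lambda_0$, the kernel of $\Lambda^u-p\Lambda^b$ is the range of a map $J\eta=(\eta,Z\eta)$, where $Z$ depends smoothly on $\Lambda$ and vanishes at $\Lambda_0$. Put $\Lambda':=\Lambda^yJ$ and

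$$\Psi(\Lambda):=\big(z_p(\Lambda(\cdot,0)),\ \Psi'(\Lambda')\big),\qquad\xi(\Lambda):=J\xi'(\Lambda').$$

The first component of $\Psi$ is a linear function of $\eta$, regarded as a vector of $\mathbb R^{k_1}$. We shrink the neighbourhood so that $\Lambda^b\xi(\Lambda)>0$ and, if $r\ge1$, $\Lambda^y(0,e_1)\in\operatorname{int}N'$, where $e_1$ is the first unit vector.

If only the blocks $\Lambda^a(\cdot,0)$ and $\Lambda^y(\cdot,0)$ of $\Lambda_0$ are varied, then $p=0$, $Z=0$ and $\Psi(\Lambda)=\big(\Lambda^a(\cdot,0),\Psi'(\Lambda^y(\cdot,0))\big)$. This proves (a).

*The symbol.* Let $\Psi(\Lambda)=0$. Then $z_p$ vanishes on the range of $\Lambda$. Since $\operatorname{span}(N'\times R_p)$ is defined by $z_p=0$ and $u=bp$, we have

$$\Lambda^{-1}\big(\operatorname{span}(N'\times R_p)\big)=\operatorname{range}J. \tag{5}$$

By the induction hypothesis, $\bar\lambda:=\Lambda\xi(\Lambda)$ thus lies in $N'\times\operatorname{ri}R_p\subseteq N$.

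We claim that every $z\in N^*$ that vanishes on the range of $\Lambda$, and hence at $\bar\lambda$, is a multiple of $z_p$. If $r=0$, then near $\bar\lambda$ the cone $N$ is the epigraph of the $C^1$ function $\operatorname{dist}(y,N')^2/b$, so it has only one supporting hyperplane at $\bar\lambda$. If $r\ge1$, write $z=(z',z'')$ according to the two factors of $N$. Each part vanishes at the corresponding part of $\bar\lambda$. The second factor is locally the epigraph of $|u|^2/b$, so $z''$ is a multiple of $z_p$. Therefore $z'\in(N')^*$ vanishes on the range of $\Lambda^y$. This range meets $\operatorname{int}N'$, so $z'=0$ and the claim follows.

Consequently $N_1=N'\times R_p\ne N$. By (5) and Lemma 4.1, $N_{i+1}=N_i'\times R_p$ for all $i$, where the $N_i'$ are the reduced cones of $(N',\operatorname{range}\Lambda')$. Moreover,

$$\Lambda^{-1}(\operatorname{span}N_{i+1})=J\big((\Lambda')^{-1}(\operatorname{span}N_i')\big).$$

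Since $J$ is injective and $\Psi'(\Lambda')=0$, the symbol of $(N,\Lambda)$ is $\mathbf k$. □

**Theorem 4.1** *Let $P=\mathbb R^\ell_+$ and let $\mathbf k=(k_0,\dots,k_\sigma)$ be a nonincreasing sequence of positive integers with $|\mathbf k|\le\ell$. For suitable $n$ and $m$, there are a closed convex semialgebraic cone $Q$, strongly convex quadratic objectives $f$ and a linear map $g$ with the following property. For all data $(\tilde f,\tilde g)$ close enough to $(f,g)$ in the $C^2$ norm on the unit ball, problem (1) has a nonempty $C^1$ manifold, of dimension $\ell-|\mathbf k|$, of local vector minimum points that are nondegenerate KKT points with symbol $\mathbf k$. If $k_{i-1}>k_i$ for $1\le i<\sigma$, then $Q$ can be chosen standard.*

**Proof.** Take $N,\Lambda_0,\Psi,\xi$ from Lemma 4.2 and let $s:=\ell-k_0$. Since $s\ge|\mathbf k|-k_0$, there is an affine family $\Lambda_t$, $t\in\mathbb R^s$, passing through $\Lambda_0$ at $t=0$, such that $t\mapsto\Psi(\Lambda_t)$ is a submersion at $0$. Let $\mathbf 1:=(1,\dots,1)$ and choose an isomorphism $(E,H):\mathbb R^\ell\to\mathbb R^{k_0}\times\mathbb R^s$ with $E\mathbf 1=\xi(\Lambda_0)$ and $H\mathbf 1=0$.

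For $x=(v,t)\in\mathbb R^m\times\mathbb R^s$ put $g(x):=v$ and $Q:=-N^*$, so that $N_Q(0)=N$. Define $f$ by the identity

$$\langle\theta,f(x)\rangle=\langle H\theta,t\rangle-\langle\Lambda_tE\theta,v\rangle+\gamma\langle\theta,\mathbf 1\rangle|x|^2,\qquad\theta\in\mathbb R^\ell,$$

with $\gamma$ so large that all its components are strongly convex. At $x=(0,t)$ the equation $A^T(\theta,\lambda)=0$ reads

$$\lambda=\Lambda_tE\theta,\qquad H\theta+2\gamma\langle\theta,\mathbf 1\rangle t=0 .$$

Hence, for $t$ in a small closed ball $T$ around $0$ and $\omega\in\mathbb R^{k_0}$, the square system

$$A^T(\theta,\lambda)=0,\qquad E\theta=\omega \tag{6}$$

is nonsingular. Its solution has the form $(\Theta_t\omega,\Lambda_t\omega)$, and $\Theta_0\xi(\Lambda_0)=\mathbf 1$.

Now perturb the data. The equation $\tilde g(v,t)=0$ defines points $x(t)=(v(t),t)$, $t\in T$, with $v(\cdot)$ small in the $C^1$ norm. They are nondegenerate because $\nabla\tilde g$ is onto. At $x(t)$, system (6) has a unique solution $(\tilde\Theta_t\omega,\tilde\Lambda_t\omega)$, and $(\tilde\Theta_t,\tilde\Lambda_t)$ is $C^1$–close to $(\Theta_t,\Lambda_t)$ on $T$. By the implicit function theorem, the zeros of $t\mapsto\Psi(\tilde\Lambda_t)$ contain a nonempty $C^1$ manifold of dimension $s-(|\mathbf k|-k_0)=\ell-|\mathbf k|$, which is as close to $0$ as we wish if the perturbation is small.

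For such a zero $t$, the vector

$$(\theta,\lambda):=\big(\tilde\Theta_t\xi(\tilde\Lambda_t),\ \tilde\Lambda_t\xi(\tilde\Lambda_t)\big)$$

is close to $(\mathbf 1,\Lambda_0\xi(\Lambda_0))$ and belongs to $L(x(t))\cap(\operatorname{int}\mathbb R^\ell_+\times N)$. So $x(t)$ is a KKT point. By Lemma 4.1 its reduced cones are $\mathbb R^\ell_+\times N_i$, where the $N_i$ are those of $(N,\operatorname{range}\tilde\Lambda_t)$. Since $\omega$ parametrizes $L(x(t))$ isomorphically, the symbol of $x(t)$ is that of $(N,\tilde\Lambda_t)$, namely $\mathbf k$.

Finally, $\langle\theta,\tilde f\rangle+\langle\lambda,\tilde g\rangle$ has zero gradient at $x(t)$, and its Hessian there is close to that of $\langle\mathbf 1,f\rangle$, hence positive definite. For feasible $x$ near $x(t)$ we get

$$\langle\theta,\tilde f(x)\rangle\ge\langle\theta,\tilde f(x)\rangle+\langle\lambda,\tilde g(x)\rangle\ge\langle\theta,\tilde f(x(t))\rangle,$$

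so $x(t)$ is a local vector minimum point. □

**Remark 4.1** Theorem 4.1 applies in particular to $\tilde f(x)=f(x)+Ux$ for all small $U$. The symbol $(2,\dots,2,1)$, with $\lfloor(\ell-1)/2\rfloor$ entries equal to $2$, shows that the first number in Theorem 3.2 cannot be lowered in the class of semialgebraic sets. The symbol $(d_\ell+1,d_\ell,\dots,1)$ shows that the second cannot be lowered in the class of standard cones. For a particular $Q$, fewer directions may of course suffice.

Without semialgebraicity, Theorem 3.2 fails already for three objectives, whatever number of directions is prescribed.

**Example 4.1** Fix $d\ge1$. Let $K_0:=\{0\}\subseteq\mathbb R$, and let $K_j\subseteq\mathbb R^{j+1}$ be the sum of $K_{j-1}\times\{0\}$ and the closed unit ball centred at the last unit vector $e_{j+1}$. The only hyperplane supporting $K_j$ at $0$ is $e_{j+1}^\perp$, and it meets $K_j$ in $K_{j-1}\times\{0\}$. Hence the cone generated by $K_d\times\{1\}$ and the plane spanned by $(e_1,0)$ and $(0,1)$ have symbol $(2,\dots,2,1)$, with $d$ entries equal to $2$.

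Let $x=(v,t,\rho)\in\mathbb R^{d+1}\times\mathbb R\times\mathbb R$, $P=\mathbb R^3_+$, $g(x)=x$ and

$$f(x)=(\rho+3t-v_1,\ \ \rho+3t+v_1,\ \ \rho-3t).$$

For $t\in[0,1]$, $\alpha\in\mathbb R$ and $U$ in a small closed ball $\mathcal U$ around $0$, the system

$$(\nabla f+U)^T\theta+(y,2t,-1)=0,\qquad\theta_1-\theta_2=\alpha$$

has a unique solution $(\theta,y)$, with $y=a(t,U)+\alpha\,b(t,U)$. For $U=0$ we find $a=0$, $b=e_1$, $\theta_3=1/2+t/3$ and $\theta_1+\theta_2=1/2-t/3$. Thus, if $\mathcal U$ is small, $b_1\neq0$, and $\theta\in\operatorname{int}\mathbb R^3_+$ when $\alpha=0$.

Take a continuous surjection $\pi:[0,1]\to\mathcal U$ and the invertible affine maps

$$T_ty:=a(t,\pi(t))+y_1b(t,\pi(t))+\sum_{j\ge2}y_je_j .$$

Let $Q$ be the epigraph of the convex function

$$(v,t)\mapsto\max\{\langle T_\tau y,v\rangle+2\tau t-\tau^2:\ \tau\in[0,1],\ y\in K_d\}.$$

Given any $U\in\mathcal U$, choose $t$ with $\pi(t)=U$ and put $\bar x=(0,t,t^2)$. At $(0,t)$ the maximum is attained exactly for $\tau=t$, so $N_Q(\bar x)$ is generated by $T_tK_d\times\{(2t,-1)\}$. The subspace $L(\bar x)\cap\operatorname{span}C(\bar x)$ projects isomorphically onto the plane spanned by $(b,0,0)$ and $(a,2t,-1)$, and it contains a point of $\operatorname{int}\mathbb R^3_+\times N_Q(\bar x)$. By Lemma 4.1, $\bar x$ has the symbol $(2,\dots,2,1)$ found above. Therefore every problem $(1_U)$ with $U\in\mathcal U$ has a nondegenerate KKT point with a unique multiplier and $d(\bar x)=d$.

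## 5 An error bound for unique multipliers

For standard cones, the technique of Sturm [17] (see also [12]) gives Hölder error bounds whose exponent is halved at each facial reduction step. In the worst case the exponent thus deteriorates with the size of the constraints. Combined with Sections 3 and 4, the same technique gives the best generic exponent for this class, which depends on $\ell$ only.

**Theorem 5.1** *Let $P$ and $Q$ be standard cones, and let $f$ and $g$ be of class $C^2$. For almost every $U$ and every nondegenerate point $\bar x$ of $(1_U)$ with $M_+(\bar x)=\{\bar y\}$, there is $c>0$ such that*

$$|y-\bar y|\le c\,|A^Ty|^{1/2^{d_\ell}} \tag{7}$$

*for all $y=(\theta,\lambda)\in C(\bar x)$ near $\bar y$ with $\|\theta\|=1$. For each $\ell\ge3$, this statement becomes false if the exponent is replaced by a larger one.*

**Proof.** If $F$ is a standard cone and $z\in F^*$, then on bounded subsets of $F$

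$$\operatorname{dist}(y,F\cap z^\perp)=O(\langle z,y\rangle^{1/2}). \tag{8}$$

It is enough to check this on each factor. For a polyhedral cone it follows from Hoffman's bound. For the semidefinite cone, diagonalize $z$ and use $y_{ij}^2\le y_{ii}y_{jj}$. For a second order cone it is clear if $z$ is zero or interior to $F^*$; otherwise, in suitable coordinates, $\langle z,y\rangle=a$ and $|u|^2\le ab$ on $F$.

By Theorem 3.2, $(SMFRC)^d$ holds with $d=d_\ell$. Let $\varepsilon:=|A^Ty|\le1$, let $y^i$ be the projection of $y$ on $F_i$, and let $\delta_i:=|y-y^i|$. Then $\delta_0=0$ and $\langle y^{i-1},-Aw^i\rangle=O(\varepsilon+\delta_{i-1})$. By (8),

$$\delta_i\le\delta_{i-1}+O\big((\varepsilon+\delta_{i-1})^{1/2}\big),$$

and so $\delta_d=O(\varepsilon^{1/2^d})$. The kernel of $A^T$ in $\operatorname{span}F_d$ is $\mathbb R\bar y$, whence $\operatorname{dist}(y,\mathbb R\bar y)=O(\varepsilon+\delta_d)$. If $\tau\bar y=\tau(\bar\theta,\bar\lambda)$ is the point of this line nearest to $y$, then $\tau>0$ and $|\tau-1|\le\|\tau\bar\theta-\theta\|$. This proves (7).

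For the last statement, let $d=d_\ell\ge1$ and $\mathbf k=(d+1,d,\dots,1)$, so that $r=1$ at each step of the proof of Lemma 4.2. Let $\Psi(\Lambda)=0$ and $\xi=\xi(\Lambda)$. We claim that there are $h\notin\mathbb R\xi$ and vectors $\xi_\delta$ such that, as $\delta\downarrow0$,

$$\xi_\delta=\xi+\delta h+O(\delta^2),\qquad\operatorname{dist}(\Lambda\xi_\delta,N)=O(\delta^{2^d}). \tag{9}$$

For $d=1$ take $\xi_\delta:=\xi+\delta(0,1)$; here $h=(0,1)$ is not in the range of $J$, which contains $\xi$. For $d\ge2$ take $\xi_\delta'$ and $h'$ from the induction hypothesis for $\Lambda'$, and put

$$\xi_\delta:=J\xi_\delta'+\kappa\,\delta^{2^{d-1}}(0,1),\qquad h:=Jh'.$$

In both cases $\Lambda^y\xi_\delta\in N'$: in the first because $N'=\mathbb R$, and in the second, for a large constant $\kappa$, because $\Lambda^y(0,1)\in\operatorname{int}N'$. The other components $(u,a,b)$ of $\Lambda\xi_\delta$ satisfy $z_p=0$ and $u-bp=O(\delta^{2^{d-1}})$, with $b$ bounded away from zero. By (4), $|u|^2/b-a=O(\delta^{2^d})$, and (9) follows.

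Now consider any of the points $x(t)$ given by Theorem 4.1 for this symbol; its multiplier $\bar y$ is unique. Apply (9) to $\tilde\Lambda_t$, and let $\lambda_\delta$ be the projection of $\tilde\Lambda_t\xi_\delta$ on $N$. For small $\delta$, the vectors

$$y_\delta:=(\tilde\Theta_t\xi_\delta,\lambda_\delta)/\|\tilde\Theta_t\xi_\delta\|$$

belong to $C(x(t))$ and tend to $\bar y$. Their distance from $\mathbb R\bar y$ is at least a positive multiple of $\delta$, while $|A^Ty_\delta|=O(\delta^{2^d})$. Since such points exist for all small $U$, no exponent larger than $1/2^d$ is possible. □

Under the assumptions of Theorem 5.1, the error bound is thus Lipschitzian for one or two objectives. The optimal exponent is $1/2$ for three to five objectives and $1/4$ for six to nine.
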